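\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Modulus of continuity of the quantum $f$-entropy\\ relative to an arbitrary state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinelis found the exact modulus of continuity of the quantum $f$-entropy for every continuous convex $f$. Up to sign and scaling, this entropy is Petz's $f$-divergence from the maximally mixed state. If $L:=f'(\infty)-f'(0)$ is finite, his formula gives the dimension-free bound $L\ep$ at trace distance $\ep$.

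We show that, unless $f$ is affine, no bound $O(\ep)$ holds uniformly over all reference states and dimensions. For $0<L<\infty$, the worst-case modulus is at least $(L/\pi^2-o(1))\,\ep(\ln\ln\frac1\ep)^2$. This is asymptotically exact under a Dini condition on $f'$, which holds when $f$ is operator convex. For every convex $f$ with $L<\infty$, the modulus equals $(2J/\pi+o(1))\,\ep\ln\frac1\ep$, where $J$ is the largest jump of $f'$.
\end{abstract}

\section{Summary and discussion}

Let $f\colon[0,\infty)\to\R$ be continuous and convex. Write $f'$ for its right derivative and $f^{[1]}(x,y):=\frac{f(x)-f(y)}{x-y}$ for its divided difference, with $f^{[1]}(x,x):=f'(x)$. Put
\[
L=L_f:=f'(\infty)-f'(0)\in[0,\infty].
\]
Let $A=\sum_ka_kP_k\ge0$ and $B=\sum_jb_jQ_j>0$ be $d\times d$ matrices, $d\ge2$, decomposed along rank-one eigenprojectors. Their $f$-divergence in the sense of Petz \cite{petz,HMPB} is
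\begin{equation}\label{eq:D}
D_f(A\|B):=\sum_{j,k}b_j\,f(a_k/b_j)\tr(Q_jP_k)=\sum_jb_j\tr\big(Q_jf(A/b_j)\big).
\end{equation}
The trace distance between density matrices is $T(\rho,\si):=\frac12\|\rho-\si\|_1$.

For the reference state $\tau=I/d$, the quantity $-D_f(\rho\|\tau)$ is the entropy $-\tr f_d(\rho)$, where $f_d(x):=f(dx)/d$. Extending a theorem of Audenaert \cite{aud}, Pinelis \cite{pin} computed the modulus of continuity of such entropies; more general results were obtained earlier by Hanson and Datta \cite{HD}. In our notation, for $0<\ep\le1-\frac1d$,
\begin{equation}\label{eq:pin}
\max_{T(\rho,\si)\le\ep}\big|D_f(\rho\|\tfrac Id)-D_f(\si\|\tfrac Id)\big|
=\ep\Big(f^{[1]}(d-d\ep,d)-f^{[1]}\big(0,\tfrac{d\ep}{d-1}\big)\Big).
\end{equation}
The factor in parentheses is at most $L$, and it tends to $L$ as $d\to\infty$ and $\ep\to0$.

Since \eqref{eq:pin} is exact, the room for improvement lies in its hypotheses. We ask what remains of it when $I/d$ is replaced by another state. For $\ep\in(0,1]$, let
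\[
\omega_{f;d}(\ep):=\sup\big|D_f(\rho\|\tau)-D_f(\si\|\tau)\big|,\qquad
\omega_f(\ep):=\sup_d\omega_{f;d}(\ep),
\]
where the first supremum is over all $d\times d$ density matrices with $\tau>0$ and $T(\rho,\si)\le\ep$.

There are reasons to expect the bound $L\ep$ to persist. It is elementary when $\rho,\si,\tau$ commute. It also holds for the $f$-divergences of Hirche and Tomamichel \cite{HT}, which are, up to additive constants, mixtures of the functions $\tr(\rho-\gamma\tau)_+$. For $f(x)=x\ln x$, where $L=\infty$, Berta, Lami and Tomamichel \cite{BLT} extended Audenaert's bound to any reference state with $\rho\le M\tau$, and commuting states remain extremal there.

The bound nevertheless fails for every $f$ with $0<L<\infty$. To describe by how much, put
\[
\ell=\ell(d,\ep):=\min\big\{\ln d,\ \ln(3+\ln\tfrac1\ep)\big\},\qquad
m_f(t):=\sup_{x>0}\big(f'(e^tx)-f'(x)\big).
\]
Note that $\ell\to\infty$ means that $d\to\infty$ and $\ep\to0$, at arbitrary relative rates.

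\begin{theorem}\label{th:1}
Suppose that $0<L<\infty$. Then, as $\ell\to\infty$,
\begin{equation}\label{eq:low}
\omega_{f;d}(\ep)\ge\Big(\frac L{\pi^2}-o(1)\Big)\,\ep\,\ell^2.
\end{equation}
If, in addition,
\begin{equation}\label{eq:dini}
\int_0^1m_f(t)\,\frac{dt}t<\infty,
\end{equation}
then $\omega_{f;d}(\ep)\sim\frac L{\pi^2}\,\ep\,\ell^2$.
\end{theorem}

Condition \eqref{eq:dini} holds if $f\in C^2(0,\infty)$ and $xf''(x)$ is bounded. This covers every operator convex $f$ with $L<\infty$. Indeed, such an $f$ is an affine function minus $\int_{(0,\infty)}\frac{bx}{b+x}\,\mu(db)$ for a positive measure $\mu$ of mass $L$ (see \cite[Section~8]{HMPB}), whence $xf''(x)\le L$.

A corner in the graph of $f$ causes a larger loss. Let $J\in[0,L]$ be the largest jump of $f'$ on $(0,\infty)$.

\begin{theorem}\label{th:2}
Suppose that $L<\infty$. Then, as $\ep\to0$,
\[
\omega_f(\ep)=\Big(\frac{2J}\pi+o(1)\Big)\,\ep\ln\frac1\ep.
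\]
For each fixed $\eta>0$, this remains true if the supremum defining $\omega_f$ is restricted to reference states with $(1-\eta)I/d\le\tau\le(1+\eta)I/d$.
\end{theorem}

So, for $f$ with a corner, the dimension-free Lipschitz bound in \eqref{eq:pin} is lost under arbitrarily small relative perturbations of $I/d$.

\begin{corollary}\label{cor}
If $f$ is continuous, convex and not affine, then $\omega_f(\ep)/\ep\to\infty$ as $\ep\to0$. If $0<L<\infty$ and \eqref{eq:dini} holds, then
\[
\omega_f(\ep)\sim\frac L{\pi^2}\,\ep\Big(\ln\ln\frac1\ep\Big)^2\quad(\ep\to0),\qquad
\sup_\ep\frac{\omega_{f;d}(\ep)}\ep\sim\frac L{\pi^2}\ln^2d\quad(d\to\infty).
\]
\end{corollary}

All proofs are in Section~\ref{proofs}.

For example, the operator convex function $(x-1)^2/(x+1)$ generates the quantum triangular (Le~Cam) discrimination, and for it $\omega_f(\ep)\sim\frac4{\pi^2}\ep(\ln\ln\frac1\ep)^2$. The function $|x-1|$ generates the $\ell^1$ distance between the Nussbaum--Szko\l a distributions \cite{NS}, and for it $\omega_f(\ep)\sim\frac4\pi\ep\ln\frac1\ep$.

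The closest earlier estimates for general Petz divergences that we know of have constants depending on the spectra. Vershynina \cite{ver} bounds the divergence in terms of the distance between its two arguments. Capel and Costa Rico \cite[Section~10]{CC} prove continuity bounds under lower bounds on the smallest eigenvalues. We know of no earlier lower bound on $\omega_f(\ep)$ of larger order than $\ep$ when $L<\infty$.

The tools come from operator theory. Triangular truncation of $d\times d$ matrices has norm $\sim\frac1\pi\ln d$ \cite{ACN}, as witnessed by Hilbert-type matrices, and this is the origin of the constant in Theorem~\ref{th:1}. Aleksandrov and Peller \cite{AP}, improving an estimate of Kato, found a sharp iterated logarithm in the operator modulus of continuity of $|x|$. Lemma~\ref{lem:trunc} below is a version of the triangular truncation bound and of their estimates for the multiplier $\frac{x-y}{x+y}$ \cite[Section~4]{AP}, with a standard deviation in place of the length of a spectral interval.

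\begin{remark}
If $0<L<\infty$ and $f'$ is continuous but violates \eqref{eq:dini}, the theorems place $\omega_f(\ep)/\ep$ between a multiple of $(\ln\ln\frac1\ep)^2$ and $o(\ln\frac1\ep)$. We do not determine its order in that case.
\end{remark}

\section{Proofs}\label{proofs}

We first prove one upper bound that serves both theorems, and then construct the two families of examples. The letter $C$ denotes absolute constants. Except in the proof of Corollary~\ref{cor}, we assume that $0<L<\infty$; for $L=0$ the modulus vanishes.

Adding an affine function to $f$ changes $D_f$ by a constant on pairs of density matrices. So we may assume that $f(0)=f'(\infty)=0$. Then $-L\le f'\le0$ and
\begin{equation}\label{eq:nu}
f(x)=-\int_\R\min(x,e^\la)\,\nu(d\la),\qquad
\nu\big((\alpha,\beta]\big):=f'(e^\beta)-f'(e^\alpha).
\end{equation}
The measure $\nu$ has mass $L$, and its largest atom has mass $J$. For $t>0$, define $M_t\colon L^2\big((0,\infty),te^{-tu}du\big)\to L^2(\nu)$ and $q(t)$ by
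\[
(M_t\xi)(\la):=\int_0^\infty e^{-i\la u}\xi(u)\,te^{-tu}\,du,\qquad q(t):=\|M_t\|^2.
\]

\begin{proposition}\label{prop}
For all $d\ge2$ and $\ep\in(0,1]$,
\[
\omega_{f;d}(\ep)\le\ep\Big(\frac L{\pi^2}\,\ell^2+CL\ell+\frac2\pi\int_\ep^1q(t)\,\frac{dt}t\Big).
\]
\end{proposition}

The first lemma below controls $q$. The next two are used to prove the proposition.

\begin{lemma}\label{lem:q}
We have $q(t)\le\min\{L,\,6\pi m_f(t)\}$, and $q(t)\to J$ as $t\to0$.
\end{lemma}

\begin{proof}
The operator $M_tM_t^*$ on $L^2(\nu)$ has the kernel $t/(t+i(\la-\la'))$, of modulus at most $1$. Hence $q(t)\le L$. As $t\to0$, this kernel converges in $L^2(\nu\otimes\nu)$ to the indicator of the diagonal. The limit operator is multiplication by $\nu(\{\la\})$, which has norm $J$.

The remaining bound follows by Gallagher's large sieve argument \cite{gal}. Let $\|\xi\|=1$ and $\varphi:=M_t\xi$. By Plancherel's theorem, $\int_\R|\varphi|^2\le2\pi t$ and $\int_\R|\varphi'|^2\le2\pi/t$. Partition $\R$ into intervals $I_k:=(kt,kt+t]$. Then $\nu(I_k)\le m_f(t)$ and
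\[
\sum_k\sup_{I_k}|\varphi|^2\le\sum_k\int_{I_k}\big(t^{-1}|\varphi|^2+2|\varphi\varphi'|\big)\le6\pi.\qedhere
\]
\end{proof}

For $A,B>0$ decomposed as in \eqref{eq:D}, put
\[
\Gamma_{B,A}(X):=\sum_{j,k}\frac{b_j}{b_j+a_k}\,Q_jXP_k.
\]
For a unit vector $v$, let $V(A,v):=\min_{c\in\R}\|(\ln A-c)v\|$, the standard deviation of $\ln A$ in the state $v$.

\begin{lemma}\label{lem:trunc}
There is an absolute constant $C_0\ge1$ such that $\|\Gamma_{B,A}(I)v\|$ and $\|\Gamma_{A,A}(vv^*)\|_1$ are both at most
\[
\Lambda(A,v):=\frac1\pi\min\big\{\ln d,\ \ln(1+V(A,v))\big\}+C_0.
\]
\end{lemma}

\begin{proof}
Multiplying $A$ and $B$ by the same scalar, we may assume that $V:=V(A,v)=\|(\ln A)v\|$. Then $\|A^{is}v-v\|\le|s|V$. The identity $\int_0^\infty\frac{\sin sz}{\sinh\pi s}\,ds=\frac12\tanh\frac z2$ gives
\[
\Gamma_{B,A}(X)=\frac X2+\int_0^\infty\frac{B^{is}XA^{-is}-B^{-is}XA^{is}}{2i\sinh\pi s}\,ds.
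\]
Let $s_0:=1/(1+V)$. The range $s>s_0$ contributes at most $\int_{s_0}^\infty\frac{ds}{\sinh\pi s}\le\frac1\pi\ln(1+V)+1$ to either norm.

Consider the range $s<s_0$. For $\Gamma_{A,A}(vv^*)$, the numerator has trace norm at most $4sV$, so this range contributes at most $2/\pi$. For $\Gamma_{B,A}(I)v$, replacing $A^{\pm is}v$ by $v$ causes an error of at most $1/\pi$. What is left is $\psi(\ln B)v$, where $\psi(z):=\int_0^{s_0}\frac{\sin sz}{\sinh\pi s}\,ds$. Since $1/\sinh\pi s$ decreases, $|\psi(z)|$ is at most the integral over the first half-period of the sine, which is at most $1$. This proves the bounds involving $V$.

For the bounds involving $d$, order the $a_k$ increasingly and write
\[
\frac{b_j}{b_j+a_k}=\int_0^\infty\mathbf 1\{a_k<rb_j\}\,\frac{dr}{(1+r)^2}.
\]
Fix $r$, and put $n_j:=\#\{k\colon a_k<rb_j\}$ and $y_{jk}:=n_j+\frac12-k$. Integrating the Dirichlet kernel, we get
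\[
\mathbf 1\{a_k<rb_j\}=\frac12+\frac1{2\pi}\int_0^\pi\frac{\sin(y_{jk}\theta)}{\sin(\theta/2)}\,d\theta.
\]
Now $\sum_{j,k}\sin(y_{jk}\theta)Q_jXP_k=(U_1XU_2-U_1^*XU_2^*)/(2i)$, with the unitaries $U_1:=\sum_je^{i(n_j+1/2)\theta}Q_j$ and $U_2:=\sum_ke^{-ik\theta}P_k$. As a map of $X$, this has norm at most $\min(1,3d\theta)$ in both the operator norm and the trace norm. Integrating in $\theta$ and $r$ shows that $\Gamma_{B,A}$ has norm at most $\frac1\pi\ln d+C$ in both.
\end{proof}

The standard deviation $V$ is unbounded, but its average along a positive perturbation is controlled by the size of the perturbation alone.

\begin{lemma}\label{lem:avg}
Let $\rho>0$ be a density matrix. Let $X=\sum_lx_lv_lv_l^*$ with orthonormal $v_l$, $x_l>0$ and $\tr X=\ep\le1$. Then, for $p=1,2$,
\[
\sum_lx_l\int_0^1\Lambda(\rho+\theta X,v_l)^p\,d\theta\le\ep\,(\ell/\pi+C_0)^p.
\]
\end{lemma}

\begin{proof}
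For $A>0$ and a unit vector $v$, put $\kappa(A,v):=(v^*Av)(v^*A^{-1}v)$. We claim that $e^{V(A,v)}\le2\sqrt{\kappa(A,v)}$. Indeed, scale $A$ so that the two factors of $\kappa$ are equal. Since $z\mapsto\cosh\sqrt z$ is convex,
\[
\cosh V\le\cosh\|(\ln A)v\|\le v^*\cosh(\ln A)v=\sqrt\kappa.
\]

Let $A_\theta:=\rho+\theta X$. From $A_\theta\ge\theta x_lv_lv_l^*$ we get $\theta x_l\,v_l^*A_\theta^{-1}v_l\le1$, so that
\[
\sum_l\frac{x_l}\ep\,\kappa(A_\theta,v_l)\le\frac{\tr A_\theta}{\theta\ep}\le\frac2{\theta\ep}.
\]
Choose $l$ with probability $x_l/\ep$ and, independently, $\theta$ uniformly in $(0,1)$. Then $V:=V(A_\theta,v_l)$ satisfies $\mathsf Ee^V\le2\int_0^1\sqrt{2/(\theta\ep)}\,d\theta=4\sqrt{2/\ep}$. Hence $\mathsf EV\le2+\ln\frac1\ep$. The function $V\mapsto(\frac1\pi\ln(1+V)+C_0)^p$ is increasing and concave. So Jensen's inequality, together with $\Lambda\le\frac1\pi\ln d+C_0$, gives the result.
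\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix $\tau$. We split $D_f(\cdot\|\tau)$ into three parts. Let
\[
g(\alpha):=\min(1,e^{-\alpha})-\frac1{1+e^\alpha}.
\]
This function is continuous and piecewise smooth, it decays exponentially together with its derivatives, and its only corner is at $0$, where $g'$ jumps by $-1$. Integration by parts gives
\[
\hat g(s):=\frac1{2\pi}\int_\R g(\alpha)e^{-is\alpha}\,d\alpha=\frac1{2\pi s^2}+O(|s|^{-3})\qquad(|s|\to\infty).
\]
Put $w(s):=\frac1{2\pi}\int_\ep^1te^{-t|s|}\,dt$. Then $\int_\R w\le1/\pi$. Since $\int_0^\infty te^{-t|s|}dt=s^{-2}$, we also have
\begin{equation}\label{eq:gw}
|\hat g(s)-w(s)|\le C(1+|s|)^{-3}+\min(\ep^2,s^{-2}).
\end{equation}
Let $h(x):=x/(1+x)$, $\hat\nu(s):=\int e^{-is\la}\nu(d\la)$ and $Z_s(A):=\tr(\tau^{-is}A^{1+is})$. We have $\min(x,e^\la)=e^\la h(xe^{-\la})+xg(\ln x-\la)$. So \eqref{eq:nu} and Fourier inversion give $-D_f(A\|\tau)=F(A)+G(A)+E(A)$ for $A>0$, where
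\begin{gather*}
F(A):=\int D_h(A\|e^\la\tau)\,\nu(d\la),\qquad G(A):=\int_\R w(s)\hat\nu(s)Z_s(A)\,ds,\\
E(A):=\int_\R\big(\hat g(s)-w(s)\big)\hat\nu(s)Z_s(A)\,ds.
\end{gather*}

Let $\partial$ denote the derivative at $A>0$ in the direction $vv^*$, where $\|v\|=1$, and write $\Lambda:=\Lambda(A,v)$. Differentiating the resolvent, we find that
\[
\partial D_h(A\|B)=\sum_j\|Q_jb_j(A+b_j)^{-1}v\|^2=\|\Gamma_{B,A}(I)v\|^2.
\]
Hence, by Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:dF}
0\le\partial F\le L\Lambda^2.
\end{equation}

To differentiate $Z_s$, we use the Daleckii--Krein formula
\[
\partial\varphi(A)=\sum_{j,k}\varphi^{[1]}(a_j,a_k)P_jvv^*P_k\qquad(\varphi\in C^1),
\]
see \cite[Section~V.3]{bhatia}. With $z:=\ln(x/y)$, one checks directly that
\[
\frac{x^{1+is}-y^{1+is}}{x-y}=\frac{x^{1+is}+y^{1+is}}{x+y}+\frac{iz}{\sinh z}\int_0^sx^{iu}y^{i(s-u)}\,du.
\]
Also, $z/\sinh z=\int e^{irz}\mu(dr)$ for a logistic probability distribution $\mu$. Put $Y:=\Gamma_{A,A}(vv^*)$ and $\xi_r(u):=\tau^{-iu}A^{i(u+r)}v$. Then
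\begin{equation}\label{eq:dZ}
\partial Z_s=\tr\big(\tau^{-is}(A^{is}Y+Y^*A^{is})\big)+i\int\mu(dr)\int_0^s\xi_r(u-s)^*\xi_r(u)\,du.
\end{equation}
The $\xi_r(u)$ are unit vectors, so Lemma~\ref{lem:trunc} yields
\begin{equation}\label{eq:dZb}
|\partial Z_s|\le2\Lambda+|s|.
\end{equation}

By conjugate symmetry, $\partial G=2\operatorname{Re}\int_0^\infty w(s)\hat\nu(s)\,\partial Z_s\,ds$. The first term of \eqref{eq:dZ} contributes at most $L\Lambda$ to $|\partial G|$. For the second term, fix $r$. For $u>0$, let $\xi^k(u)$ be the coordinates of $\xi_r(u)$, and let $\zeta^k(u)$ be the conjugated coordinates of $\xi_r(-u)$. Using $u$ and $s-u$ as variables, we obtain
\[
\int_0^\infty w(s)\hat\nu(s)\int_0^s\xi_r(u-s)^*\xi_r(u)\,du\,ds
=\frac1{2\pi}\int_\ep^1\frac{dt}t\sum_k\int(M_t\zeta^k)(M_t\xi^k)\,d\nu.
\]
In $L^2(te^{-tu}du)$ we have $\sum_k\|\xi^k\|^2=\sum_k\|\zeta^k\|^2=1$. By the Cauchy--Schwarz inequality, the last sum over $k$ therefore has modulus at most $q(t)$. Thus
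\begin{equation}\label{eq:dG}
|\partial G|\le L\Lambda+\frac1\pi\int_\ep^1q(t)\,\frac{dt}t.
\end{equation}

Now let $T(\rho,\si)\le\ep$. By continuity, we may assume that $\rho,\si>0$. Add $(\ep-T(\rho,\si))I/d$ to both the positive and the negative part of $\si-\rho$. This gives $X,X'\ge0$ of trace $\ep$ with $\rho+X=\si+X'$. Integrate \eqref{eq:dF}, \eqref{eq:dZb} and \eqref{eq:dG} along the segments from $\rho$ and from $\si$ to this common point, using Lemma~\ref{lem:avg}. Both increments of $F$ are nonnegative, so their difference is bounded by the larger of them. We get
\begin{align*}
|F(\rho)-F(\si)|&\le L\ep\,(\ell/\pi+C_0)^2,\\
|G(\rho)-G(\si)|&\le CL\ep\ell+\frac{2\ep}\pi\int_\ep^1q(t)\,\frac{dt}t,\\
|Z_s(\rho)-Z_s(\si)|&\le C\ep(\ell+|s|).
\end{align*}
To estimate $E$, use the last bound against the first term of \eqref{eq:gw}, and the trivial bound $|Z_s(\rho)-Z_s(\si)|\le2$ against the second. Since $\ell\ge\ln2$, this gives $|E(\rho)-E(\si)|\le CL\ep\ell$. Adding the estimates for $F$, $G$ and $E$ finishes the proof.
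\end{proof}

Both families of examples use the following path. Let $P:=\operatorname{diag}(p_1,\dots,p_n)$ with distinct real $p_k$. Let $H$ be the real antisymmetric matrix with $H_{jk}:=1/(p_k-p_j)$ for $j\ne k$, and put
\begin{equation}\label{eq:path}
A_s:=e^{sH}(P+sI)e^{-sH}.
\end{equation}
All entries of $HP-PH+I$ equal $1$. So $\frac d{ds}A_s$ is positive semidefinite with trace $n$, and
\begin{equation}\label{eq:mono}
A_{s'}-A_s\ge0,\qquad\tr(A_{s'}-A_s)=n(s'-s)\qquad(s'\ge s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Under \eqref{eq:dini}, the upper bound follows from Proposition~\ref{prop} and Lemma~\ref{lem:q}. It remains to prove \eqref{eq:low}.

Fix $\delta>0$, and choose $R\ge2$ so that $f'(2/R)\le-L+\delta$ and $f(R)/R\ge-\delta$. Put
\[
n:=\min\Big\{d-1,\ \Big\lfloor\frac{\ln(1/\ep)}{4\ln R}\Big\rfloor\Big\},\qquad p_k:=R^{-2k},\qquad b_j:=R^{1-2j}.
\]
Then $p_n\ge\sqrt\ep$, and $\ln n\sim\ell$ as $\ell\to\infty$. Define
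\[
U_{kj}:=\frac1{n\sin\big(\pi(k-j+\frac12)/n\big)}\qquad(1\le j,k\le n).
\]
Up to unimodular row and column factors, this is the unitary matrix with entries $\frac1n\sum_{m=0}^{n-1}e^{2\pi im(k-j+1/2)/n}$. So $U$ is orthogonal. Elementary bounds on the sine give
\begin{equation}\label{eq:U}
\sum_k|U_{kj}|\le C\ln n,\qquad
\sum_{k\ge j}U_{kj}\ge\frac1\pi\sum_{m=0}^{n-j}\frac1{m+\frac12}\ge\frac{\ln(n-j+1)}\pi.
\end{equation}

Let $B:=U\operatorname{diag}(b_j)U^*$, and let $A_s$ be as in \eqref{eq:path}, for $0\le s\le\ep/n$. Put $U(s):=e^{-sH}U$ and $x_{kj}:=(p_k+s)/b_j$. The function $D_f(A_s\|B)=\sum_{j,k}b_jf(x_{kj})U_{kj}(s)^2$ is Lipschitz in $s$. Since $U'(s)=-HU(s)$, for almost every $s$
\begin{equation}\label{eq:der}
\frac d{ds}D_f(A_s\|B)=\sum_{j,k,l}f^{[1]}(x_{kj},x_{lj})\,U_{kj}(s)U_{lj}(s).
\end{equation}

We make two replacements in this sum. First, $|H_{jk}|\le1/p_n\le\ep^{-1/2}$, so $sH$ has norm at most $\sqrt\ep$ as an operator on $\ell^1$. By \eqref{eq:U}, replacing $U(s)$ by $U$ changes \eqref{eq:der} by at most $CL\sqrt\ep\,n\ln^2n$.

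Second, $x_{kj}\le2/R$ if $k\ge j$, and $x_{kj}\ge R$ if $k<j$. Divided differences of a convex function increase in each argument, so the choice of $R$ gives
\[
\big|f^{[1]}(x_{kj},x_{lj})+L\,\mathbf 1\{k\ge j,\ l\ge j\}\big|\le\delta.
\]
Using \eqref{eq:U} again, we conclude that \eqref{eq:der} is at most
\[
-\frac L{\pi^2}\sum_{j=1}^n\ln^2j+C(\delta+L\sqrt\ep)\,n\ln^2n.
\]
Therefore
\[
D_f(A_0\|B)-D_f(A_{\ep/n}\|B)\ge\Big(\frac L{\pi^2}-C\delta-o(1)\Big)\ep\ln^2n.
\]

For small $\ep$, the traces of $A_0$, $A_{\ep/n}$ and $B$ are less than $1$. Complete these matrices to density matrices $\rho$, $\si$ and $\tau$ by appending scalar blocks of size $d-n$. By \eqref{eq:mono}, $T(\rho,\si)=\ep$. Since $|f'|\le L$, the new blocks change the difference of the divergences by at most $L\ep$. As $\delta$ is arbitrary, \eqref{eq:low} follows.
\end{proof}

The second family has equally spaced eigenvalues.

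\begin{lemma}\label{lem:W}
Take $p_k=k$ in \eqref{eq:path}. Then, for $|s|\le\frac12$ and $n\to\infty$,
\[
W(s):=\sum_{j,k}|k+s-j|\,\big((e^{sH})_{jk}\big)^2=\frac2{\pi^2}\sin^2(\pi s)\,n\ln n+O(n\ln\ln n).
\]
\end{lemma}

\begin{proof}
Let $\Theta_u:=\operatorname{diag}(e^{iuk})$, let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, and put
\[
N(u):=\|e^{iuA_s}-e^{iuA_0}\|_2^2=\|e^{ius}e^{sH}\Theta_u-\Theta_ue^{sH}\|_2^2.
\]
Since $\int_0^\infty|e^{iux}-1|^2u^{-2}du=\pi|x|$, we have $W(s)=\frac1\pi\int_0^\infty N(u)u^{-2}du$. By Duhamel's formula and \eqref{eq:mono}, $\|e^{iuA_s}-e^{iuA_0}\|_1\le un/2$. Hence $N(u)\le\min(u^2n^2,\,un,\,4n)$, and the part of the integral outside $[\frac{\ln n}n,1]$ is $O(n\ln\ln n)$.

On that interval we compare $H$ with the matrix $\tilde H$ on $\ell^2(\mathbb Z)$ given by the same formula. Identify the $k$th basis vector with the function $e^{ik\theta}$ on $(0,2\pi)$. Then $\tilde H$ is multiplication by $i(\theta-\pi)$, and $\Theta_u$ is translation by $u$ modulo $2\pi$. So, for $0<u\le1$, the operator $e^{ius}\Theta_u^{-1}e^{s\tilde H}\Theta_u-e^{s\tilde H}$ is multiplication by a function that vanishes on $(u,2\pi)$ and has modulus $2|\sin\pi s|$ on $(0,u)$. Each of its columns thus has squared norm $\frac{2u}\pi\sin^2\pi s$.

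Let $\Pi\colon\mathbb C^n\to\ell^2(\mathbb Z)$ be the inclusion. By Duhamel's formula again,
\[
\|e^{s\tilde H}\Pi-\Pi e^{sH}\|_2^2\le\|\tilde H\Pi-\Pi H\|_2^2=\sum_{k=1}^n\ \sum_{j\notin\{1,\dots,n\}}\frac1{(k-j)^2}=O(\ln n).
\]
Hence $\sqrt{N(u)}=\sqrt{2nu/\pi}\,|\sin\pi s|+O(\sqrt{\ln n})$, so that
\[
N(u)=\frac{2nu}\pi\sin^2\pi s+O\big(\sqrt{nu\ln n}+\ln n\big).
\]
Integrated against $u^{-2}du$ over $[\frac{\ln n}n,1]$, the error term gives $O(n)$, and the main term gives the stated asymptotics.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
We have $\ell^2=o(\ln\frac1\ep)$ uniformly in $d$, and $q(t)\to J$ by Lemma~\ref{lem:q}. So Proposition~\ref{prop} gives the upper bound.

For the lower bound, assume that $J>0$, and let $f'$ jump by $J$ at $x_0>0$. Fix $\delta\in(0,\frac14)$, $\gamma\in(0,\min(\eta,\frac12))$ and an integer $K\ge\max(2,2x_0)$. Let $d:=2Kn$. With $A_s$ as in Lemma~\ref{lem:W}, put $\Phi_s:=I+\gamma A_s/n$. For $|s|\le\frac12$, the spectrum of $\Phi_s$ lies in $[1,1+2\gamma]$, and that of $\Phi_0$ lies in $[1,1+\gamma]$. Define
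\[
\tau:=\tfrac1d\big(\Phi_0\oplus\Phi_0\oplus cI_{d-2n}\big),\qquad
\rho_s:=\tfrac1d\big(x_0\Phi_s\oplus x_0\Phi_{-s}\oplus c'I_{d-2n}\big),
\]
where $c$ and $c'$ make the traces equal to $1$. Then $c\in[1-\gamma,1]$, so $\tau$ satisfies the restriction in the theorem. Also, $c'$ is positive and does not depend on $s$. Take $\rho:=\rho_{1/4+\delta}$ and $\si:=\rho_{1/4}$. By \eqref{eq:mono},
\[
\ep_n:=T(\rho,\si)=\frac{x_0\gamma\delta}{2Kn}.
\]

Write $f(x)=\frac J2|x-x_0|+f_1(x)$, where $f_1$ is convex and differentiable at $x_0$. By Lemma~\ref{lem:W}, the first summand contributes to $D_f(\rho\|\tau)-D_f(\si\|\tau)$ the amount
\[
\frac J2\cdot\frac{x_0\gamma}{nd}\sum_\pm\Big(W\big(\pm(\tfrac14+\delta)\big)-W(\pm\tfrac14)\Big)
=\Big(\frac{2J}\pi\cdot\frac{\sin2\pi\delta}{2\pi\delta}+o(1)\Big)\ep_n\ln\frac1{\ep_n}.
\]

In the contribution of $f_1$, the third blocks cancel. The first two blocks involve only the values of $f_1$ on $[x_0/(1+\gamma),\,x_0(1+2\gamma)]$. So we may replace $f_1$ by the convex function $f_2$ that agrees with it on this interval and follows its one-sided tangents outside. By Proposition~\ref{prop} and Lemma~\ref{lem:q} applied to $f_2$, the contribution has modulus at most $CL_{f_2}\,\ep_n\ln\frac1{\ep_n}$ for large $n$. Moreover, $L_{f_2}\to0$ as $\gamma\to0$, because $f_1$ is differentiable at $x_0$.

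Given $\ep$, take the least $n$ with $\ep_n\le\ep$, so that $\ep_n\sim\ep$ as $\ep\to0$. Letting first $\ep\to0$ and then $\gamma,\delta\to0$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $f$ is not affine, then $L>0$. The first assertion follows from \eqref{eq:pin} if $L=\infty$, and from \eqref{eq:low} otherwise. In the two asymptotic formulas, the upper bounds come from Proposition~\ref{prop} and Lemma~\ref{lem:q}. The lower bounds come from \eqref{eq:low}, applied with $d\ge3+\ln\frac1\ep$ and with $\ep\le e^{-d}$, respectively.
\end{proof}

\end{document}
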